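# Type, Cotype and Adaptive Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in Gaussian noise of known variance, and error is measured in a norm that need not be Euclidean. We ask how closely the radius of an honest confidence ball can follow the loss of the estimator at its center. Let $\ell$ be the root mean square norm of the noise and $k$ its effective dimension. If the norm has type $p$ and cotype $q<\infty$, then any pilot estimator obtained by sample splitting, with unknown loss $\lambda\ell\le\ell$, is the center of an honest ball with radius of order at most $\ell(\lambda^{p/q}+k^{-1/(q+2)})$. A logarithmic factor enters when $p=1$ and $q>2$. The norm need have no symmetry, and the constants do not depend on the dimension. For every $p$ and $q$, both exponents are optimal in the worst case over such norms. For mean square losses built from a Banach space $E$, adaptation uniformly over noise covariances is possible if and only if $E$ has finite cotype. The radius can be proportional to the loss, down to $\ell$ times a negative power of $k$, if and only if $E$ is isomorphic to a Hilbert space.

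*AMS 2020 subject classifications.* Primary 62G15; secondary 62C20, 46B09.

*Key words and phrases.* Adaptivity, Banach space, branching process, cotype, honest confidence set, moment matching, tolerant testing, type.

## 1 Introduction

Suppose that we observe $X=\xi+\sigma Z$, where $\xi\in\mathbf R^n$ is unknown, $\sigma>0$ is known, and $Z$ is standard Gaussian. Write $|\cdot|$ for the Euclidean norm and let $\|\cdot\|$ be any norm on $\mathbf R^n$. A linear change of variables absorbs any known nonsingular noise covariance into this norm. The losses of an estimator $\widehat\xi$ and of a confidence set $\widehat C$ are

$$L(\widehat\xi,\xi):=\|\widehat\xi-\xi\|,\qquad L(\widehat C,\xi):=\sup_{\gamma\in\widehat C}\|\gamma-\xi\| .$$

Fix $0<\alpha\le1/4$. The set $\widehat C$, which may be randomized, is *honest* if $\mathbb P_\xi\{\xi\in\widehat C\}\ge1-\alpha$ for every $\xi\in\mathbf R^n$. With $b:=\max_{|x|=1}\|x\|$, define

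$$\ell:=\sigma\,(\mathbb E\|Z\|^2)^{1/2},\qquad k:=\mathbb E\|Z\|^2/b^2\ \in[1,n]. \tag{1.1}$$

The classical ball centered at $X$ has radius of order $\ell$. The number $k$ is the effective dimension that appears in Dvoretzky's theorem. A good estimator may have loss $\lambda\ell$ with $\lambda$ very small. The problem is to certify this gain from the data.

For $\|x\|^2=|x|^2/n$ we have $\ell=\sigma$ and $k=n$. Developing a suggestion of Stein (1981), Beran and Dümbgen (1998) constructed asymptotic confidence balls around their modulation estimators. For signals of bounded norm, the squared radius is within $O_p(n^{-1/2})$ of the squared loss. Thus the radius has order

$$\ell\,(\lambda+k^{-1/4}), \tag{1.2}$$

and the second term is unavoidable by Li (1989). Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006) extended this Euclidean theory. For the maximum norm the situation is the opposite. Honest sets have loss of order $\ell$ even at a single prescribed signal; compare Low (1997), Genovese and Wasserman (2008), and Hoffmann and Nickl (2011). Which property of the loss separates these cases, and what lies between them?

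Section 2 constructs honest balls whose radius, for $\lambda\le1$, has order at most

$$\ell\,\big(\lambda^{p/q}+k^{-1/(q+2)}\big) \tag{1.3}$$

whenever the norm has type $p$ and cotype $q$. There is an extra logarithm if $p=1$ and $q>2$. The center is any estimator computed from an independent copy of the data. For $p=q=2$, the bound (1.3) is (1.2). The Euclidean argument rests on an unbiased estimator of squared loss, which a general norm does not possess. We replace it by a statistic obtained in two steps. The norm is first interpolated with the Euclidean norm, which reduces its fluctuations. It is then averaged over a random translation, which makes its expectation respond to large errors and tolerate small ones. Links with the literature are discussed in that section.

Section 3 shows that neither exponent in (1.3) can be improved, for any $p$ and $q$. This is a statement about the least favorable norm in the class, and individual norms can do better. The section then classifies Banach spaces by the behavior of the associated mean square losses. Hilbert spaces and their isomorphs permit a radius proportional to the loss. The other spaces of finite cotype permit a power of the loss. The remaining spaces permit no uniform adaptation.

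Section 4 gives an explicit version of the procedure for uniformly convex and uniformly smooth norms. Section 5 contains the proofs.

## 2 Confidence balls

Let $\epsilon_1,\epsilon_2,\ldots$ be independent random signs. For $1\le p\le2\le q<\infty$ and $M\ge1$, let $\mathcal N(p,q,M)$ be the class of norms, on spaces $\mathbf R^n$ of any dimension, such that

$$M^{-1}\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\Big(\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}\le M\Big(\sum_i\|x_i\|^p\Big)^{1/p} \tag{2.1}$$

for all finite families $(x_i)$. The right inequality is *type $p$*, and the left one is *cotype $q$*. Every norm has type 1.

Let $\widehat\xi$ be a pilot estimator independent of $X$. This entails only a constant factor in the noise level. Indeed, if $Z'$ is a simulated copy of $Z$, then $X+\sigma Z'$ and $X-\sigma Z'$ are independent observations of $\xi$ with variance $2\sigma^2$. One may compute a modulation estimator, or any other estimator, from the first and use the second as $X$.

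For the construction, rescale the data and the norm so that $\sigma=b=1$. Then $\|x\|\le|x|$ and $\ell^2=k$. For each integer $m\ge1$ put

$$\tau_m:=m^{1/q-1/2},\qquad s_m:=M^{-1}\ell\,m^{-1/p},\qquad \|x\|_{(m)}:=\min_y\big\{\|y\|+\tau_m|x-y|\big\}.$$

Call $(F_m,c_m,r_m)$ a *separating triple* if $F_m:\mathbf R^n\to\mathbf R$ is $\tau_m$-Lipschitz with respect to $|\cdot|$ and

$$\begin{aligned}
\mathbb E F_m(\theta+Z)&\le c_m-\ell/(2m)&&\text{whenever }\|\theta\|\le s_m,\\
\mathbb E F_m(\theta+Z)&\ge c_m+\ell/(2m)&&\text{whenever }\|\theta\|\ge r_m .
\end{aligned} \tag{2.2}$$

If $p>1$, let $K_m$ be the constant $K(p,M)$ of Theorem 5.1 below. If $p=1$, let $K_m:=4+4\log_2(1/\tau_m)$.

**THEOREM 2.1** *Let the norm belong to $\mathcal N(p,q,M)$, with $\sigma=b=1$. For every $m$ there are a bounded symmetric random vector $S_m$ and a number $c_m$ such that*

$$F_m(x):=\mathbb E\|x+S_m\|_{(m)},\qquad c_m,\qquad r_m:=12MK_m\,\ell\,m^{-1/q}$$

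*form a separating triple.*

Let $t:=\log(4/\alpha)$, and let $\mathcal M$ be the possibly empty set of $m\in\{1,2,4,\ldots\}$ with $m^{1+2/q}\le k/(8t)$. Define

$$\widehat r:=\min\Big(\big\{\|X-\widehat\xi\|+\ell+\sqrt{2t}\,\big\}\cup\big\{r_m: m\in\mathcal M,\ F_m(X-\widehat\xi)\le c_m\big\}\Big) \tag{2.3}$$

and $\widehat C:=\{\gamma:\|\gamma-\widehat\xi\|\le\widehat r\}$. We now return to the original units.

**THEOREM 2.2** *Let the norm belong to $\mathcal N(p,q,M)$, and let $\widehat\xi$ be independent of $X$. Put*

$$\lambda:=L(\widehat\xi,\xi)/\ell,\qquad w:=\lambda^{p/q}+k^{-1/(q+2)} .$$

*If $p>1$ or $q=2$, then for every $\xi\in\mathbf R^n$, conditionally on $\widehat\xi$,*

$$\mathbb P_\xi\Big\{L(\widehat\xi,\xi)\le\widehat r\le L(\widehat\xi,\xi)+C\ell w\Big\}\ge1-\alpha .$$

*If $p=1$ and $q>2$, the same holds with $w\log(e+1/w)$ in place of $w$. The constant $C$ depends only on $p,q,M$ and $\alpha$.*

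In particular $\widehat C$ is honest. Since $L(\widehat C,\xi)=L(\widehat\xi,\xi)+\widehat r$, the theorem also bounds its loss as a set-valued estimator.

REMARK A. The closest earlier results concern the norms of $\ell_r$ and $L_r$. Carpentier (2013) studied adaptive $L_r$ confidence sets over smoothness classes. Testing a small $\ell_r$ ball against the complement of a larger one goes back to Ingster (2001). Kania, Manole, Wasserman and Balakrishnan (2025, Theorem 3.1) solved this problem for $\ell_1$ up to logarithms, following work of Canonne, Jain, Kamath and Li (2022) on discrete distributions. Their rate is the case $(p,q)=(1,2)$, $k\asymp n$ of (1.3). These methods use statistics that are sums over coordinates. Abdalla, Paouris and Vershynin (2026) study detection of general sets of directions against a simple null hypothesis.

REMARK B. Sample splitting around an arbitrary center follows Robins and van der Vaart (2006). The norm $\|\cdot\|_{(m)}$ is the $K$-functional of interpolation theory. Averaging over $S_m$ is related in spirit to the renorming theorem of Pisier (1975). However, the finite-dimensional subspaces of $L_1$ have no uniformly convex renormings with uniform constants. Theorem 2.1 covers them because (2.2) asks for convexity only after averaging over the noise.

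EXAMPLE 1 (Integral losses). Let $\|x\|=\|Ux\|_{L_r}$, where $1\le r<\infty$ and $U$ is any injective linear map into an $L_r$ space. Then (2.1) holds with $p=\min(r,2)$, $q=\max(r,2)$ and $M=\sqrt q$. The map $U$ may involve Fourier synthesis, differentiation, or the inversion of an ill-conditioned design. It enters the bound only through $\ell$ and $k$.

EXAMPLE 2 (Mixed norms). Besov sequence norms and group norms have the form $\ell_{r'}(\ell_r)$ with weights. For finite $r,r'\ge1$ they satisfy (2.1) with $p=\min(r,r',2)$, $q=\max(r,r',2)$ and $M=\sqrt q$. This remains true after composition with an injective linear map.

EXAMPLE 3 (Matrix losses). The Schatten $r$-norm, $1\le r<\infty$, has type $\min(r,2)$ and cotype $\max(r,2)$, with constants depending only on $r$ (Tomczak-Jaegermann 1974). Theorem 2.2 therefore applies to matrices whose entries have arbitrarily correlated Gaussian errors with known nonsingular covariance.

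## 3 Limits of adaptation

For a given norm, let $\omega(\lambda)$ be the infimum of all $u$ for which some honest set $\widehat C$ satisfies

$$\mathbb P_\xi\{L(\widehat C,\xi)\le u\ell\}\ge1-\alpha\qquad\text{whenever }\|\xi\|\le\lambda\ell .$$

Here $\widehat C$ may have any shape and need not split the sample. We assume only that the events under discussion are measurable. The function $\omega$ is nondecreasing and does not depend on $\sigma$ or on the scaling of the norm.

The constant estimator $0$ has loss at most $\lambda\ell$ at the signals in this definition. Hence Theorem 2.2 gives

$$\omega(\lambda)\le Cw\log(e+1/w),\qquad w=\lambda^{p/q}+k^{-1/(q+2)},\quad 0\le\lambda\le1, \tag{3.1}$$

without the logarithm if $p>1$ or $q=2$. Conversely, a lower bound for $\omega$ limits every procedure that adapts to the loss of arbitrary pilot estimators.

Let $\Omega_{p,q,M}(\lambda,\kappa)$ be the supremum of $\omega(\lambda)$ over all norms in $\mathcal N(p,q,M)$ with $k\ge\kappa$.

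**THEOREM 3.1** *Let $1\le p\le2\le q<\infty$ and $M\ge\sqrt q$. Then*

$$\Omega_{p,q,M}(0,\kappa)\ge\tfrac16\,\kappa^{-1/(q+2)}\qquad\text{for all }\kappa\ge1. \tag{3.2}$$

*Moreover, for every $s>0$,*

$$\lim_{\kappa\to\infty}\frac{\log\Omega_{p,q,M}(\kappa^{-s},\kappa)}{\log\kappa}=-\min\Big\{\frac{sp}{q},\ \frac1{q+2}\Big\}. \tag{3.3}$$

The norms that force the exponent $p/q$ alternate $\ell_p$ and $\ell_q$ sums along a tree. Such iterated norms occur in Banach space theory; see Qiu (2012). The least favorable signals live on random subtrees, which are the minimal certificates of an AND–OR formula and their hybrids. We compare them by the moment-matching method of Lepski, Nemirovski and Spokoiny (1999).

We turn to losses derived from a fixed real Banach space $E\ne\{0\}$. The counterpart of time-averaged quadratic loss for an $E$-valued signal at $B$ time points is

$$\|x\|^2=B^{-1}\sum_{j=1}^B\|U_jx\|_E^2,\qquad U_j:\mathbf R^n\to E\ \text{ linear}. \tag{3.4}$$

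Varying the maps $U_j$ amounts to varying the covariance of the noise. Let $\Omega_E(\lambda,\kappa)$ be the supremum of $\omega(\lambda)$ over all norms (3.4) with $k\ge\kappa$, for all $n$ and $B$.

**THEOREM 3.2** *(a) If $E$ has finite cotype, there are $C,c>0$ such that*

$$\Omega_E(\lambda,\kappa)\le C(\lambda^c+\kappa^{-c})\qquad\text{for all }0\le\lambda\le1,\ \kappa\ge1 .$$

*If $E$ does not have finite cotype, then $\Omega_E(0,\kappa)\ge1/2$ for every $\kappa\ge1$.*

*(b) There are $C,c>0$ such that*

$$\Omega_E(\lambda,\kappa)\le C(\lambda+\kappa^{-c})\qquad\text{for all }0\le\lambda\le1,\ \kappa\ge1 \tag{3.5}$$

*if and only if $E$ is isomorphic to a Hilbert space. In that case one may take $c=1/4$.*

By the Maurey–Pisier theorem, part (a) says that copies of the maximum norm are the only obstacle to uniform adaptation. Part (b) says that, among the losses (3.4), the behavior (1.2) found by Beran and Dümbgen characterizes Hilbert space. The averaging of squares in (3.4) matters for (b). For example, the fourth power of the plain $\ell_4$ norm has an unbiased estimator, whereas (b) concerns the mixed norm $\ell_2(\ell_4)$.

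## 4 Computation of $\widehat r$

The law of $S_m$ in Theorem 2.1 comes from a separation argument. No random translation is needed if, for some $M\ge1$ and all $x,y$,

$$\|x\|^q+M^{-q}\|y\|^q\le\frac{\|x+y\|^q+\|x-y\|^q}{2}\le\big(\|x\|^p+M^p\|y\|^p\big)^{q/p}. \tag{4.1}$$

This holds in Examples 1 and 3 for $1<r<\infty$, with the stated $p,q$ and with $M$ depending only on $r$ (Ball, Carlen and Lieb 1994).

Take $\sigma=b=1$ and consider the value of a penalized least squares problem,

$$G_m(x):=\min_y\Big\{\frac{\|y\|^q}{\ell^q}+\frac{\tau_m^2|x-y|^2}{\ell^2}\Big\}.$$

Define

$$g_m:=\mathbb EG_m(Z),\qquad h_m:=\big(g_m^{p/q}+1/m\big)^{q/(2p)},\qquad A_m:=2M\Big(1+m\big[(h_m+2/m)^2-g_m\big]\Big)^{1/2}.$$

**THEOREM 4.1** *Assume (4.1), with $1\le p\le2\le q<\infty$. For each $m\in\mathcal M$,*

$$F_m:=\ell\,G_m^{1/2},\qquad c_m:=\ell h_m+\ell/(2m),\qquad r_m:=A_m\,\ell\,m^{-1/q}$$

*form a separating triple, and $A_m$ is bounded in terms of $p,q,M$. With these triples, the radius (2.3) satisfies the conclusion of Theorem 2.2 without a logarithmic factor.*

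Given $b$, $\ell$ and the null expectations $g_m$, the radius thus requires $O(1+\log k)$ convex minimizations. None of these constants depends on the data.

## 5 Proofs

### 5.1 Auxiliary results

We use the following standard facts; see Ledoux and Talagrand (1991). If $F$ is $\tau$-Lipschitz with respect to $|\cdot|$, then

$$\mathbb P\{F(Z)-\mathbb EF(Z)\ge u\}\le e^{-u^2/(2\tau^2)}\quad(u>0),\qquad \operatorname{Var}F(Z)\le\tau^2 . \tag{5.1}$$

If $V$ is a Rademacher or Gaussian sum in a normed space and $q\ge2$, then

$$(\mathbb E\|V\|^q)^{1/q}\le\sqrt{q}\,(\mathbb E\|V\|^2)^{1/2},\qquad(\mathbb E\|V\|^2)^{1/2}\le\sqrt2\,\mathbb E\|V\| . \tag{5.2}$$

The constant $\sqrt2$ is due to Latała and Oleszkiewicz (1994).

**THEOREM 5.1** (Pisier 1982) *For $p>1$ and $M\ge1$ there is a constant $K(p,M)\ge1$ with the following property. If a norm satisfies the right inequality in (2.1), and $y$ is any vector-valued function of $\epsilon_1,\ldots,\epsilon_m$, then the coefficients $y_i:=\mathbb E(\epsilon_iy)$ satisfy*

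$$\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|^2\le K(p,M)^2\,\mathbb E\|y\|^2 .$$

**THEOREM 5.2** *Let $E$ be a Banach space.*

*(a)* (Maurey and Pisier 1976) *If $E$ has no finite cotype, then for all $n$ and $\delta>0$ there is a linear map $U:\mathbf R^n\to E$ with $\|x\|_\infty\le\|Ux\|_E\le(1+\delta)\|x\|_\infty$.*

*(b)* (Kwapień 1972) *If $E$ has type 2 and cotype 2, then it is isomorphic to a Hilbert space.*

By Minkowski's inequality, (2.1) passes to $\ell_2$-sums of spaces with the same constant $M$. This explains why the constant in Theorem 5.1 depends only on $p$ and $M$. It also shows that every norm (3.4) inherits (2.1) from $E$.

### 5.2 Proofs for Section 2

Throughout this subsection $\sigma=b=1$. Note that $\|\cdot\|_{(m)}$ is a norm and that $\|x\|_{(m)}\le\min\{\|x\|,\tau_m|x|\}$. The first lemma shows that sums of $m$ vectors remain large in this smaller norm.

**LEMMA 5.3** *If $\|x_i\|\ge r$ for $1\le i\le m$, then*

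$$\mathbb E\Big\|\sum_{i=1}^m\epsilon_ix_i\Big\|_{(m)}\ge\frac{r\,m^{1/q}}{3MK_m}.$$

**Proof.** Let $V:=\sum_i\epsilon_ix_i$ and $\Gamma^2:=\mathbb E\|V\|_{(m)}^2$. For each choice of signs take an optimal decomposition $V=y+z$. Then

$$\mathbb E\|y\|^2\le\Gamma^2,\qquad\mathbb E|z|^2\le\Gamma^2/\tau_m^2 .$$

Put $y_i:=\mathbb E(\epsilon_iy)$ and $z_i:=\mathbb E(\epsilon_iz)$, so that $x_i=y_i+z_i$. We claim that

$$\Big(\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|^2\Big)^{1/2}\le K_m\Gamma . \tag{5.3}$$

For $p>1$ this is Theorem 5.1.

For $p=1$ we adapt the proof of Pisier's logarithmic bound given by Bourgain and Milman (1987). Let $y^{(j)}$ and $z^{(j)}$ be the parts of degree $j$ in the Walsh expansions of $y$ and $z$. Since $V$ has degree one, $y^{(j)}=-z^{(j)}$ for $j\ge2$. For $|u|\le1$, the function $\sum_ju^jy^{(j)}$ is the convolution of $y$ with a probability measure on $\{-1,1\}^m$. Its root mean square norm is therefore at most $\Gamma$.

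Let $N:=1+\lfloor\log_2(1/\tau_m)\rfloor$ and $P(u):=\sum_{j\le N}u^jy^{(j)}$. By orthogonality of the $z^{(j)}$, for $|u|\le1/2$,

$$(\mathbb E\|P(u)\|^2)^{1/2}\le\Gamma+\Big(\mathbb E\Big|\sum_{j>N}u^jz^{(j)}\Big|^2\Big)^{1/2}\le\Gamma+2^{-N}\Gamma/\tau_m\le2\Gamma .$$

Bernstein's inequality bounds the derivative at $0$ of a polynomial of degree $N$ by $2N$ times its supremum on $[-1/2,1/2]$. By duality the same holds for polynomials with coefficients in a normed space. Since $P'(0)=\sum_i\epsilon_iy_i$, the left side of (5.3) is at most $4N\Gamma\le K_m\Gamma$.

Now cotype and (5.3) give $(\sum_i\|y_i\|^q)^{1/q}\le MK_m\Gamma$. Bessel's inequality gives $\sum_i|z_i|^2\le\Gamma^2/\tau_m^2$. Hence

$$r\le\frac1m\sum_i\big(\|y_i\|+|z_i|\big)\le MK_m\Gamma m^{-1/q}+\frac{\Gamma}{\tau_m\sqrt m}\le2MK_m\Gamma m^{-1/q}.$$

Finally $\mathbb E\|V\|_{(m)}\ge\Gamma/\sqrt2$ by (5.2). □

**Proof of Theorem 2.1.** For a bounded symmetric random vector $S$ independent of $Z$, let

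$$H_S(x):=\mathbb E\|x+Z+S\|_{(m)} .$$

This function is continuous, convex and even, so it is nondecreasing along rays from the origin. Let $\mathcal K$ be the compact set of pairs $(x,y)$ with $\|x\|=r_m$ and $\|y\|\le s_m$. It suffices to find $S$ such that

$$H_S(x)-H_S(y)>\ell/m\qquad\text{on }\mathcal K. \tag{5.4}$$

For then (2.2) holds with $c_m:=\max_{\|y\|\le s_m}H_S(y)+\ell/(2m)$, and the Lipschitz property is clear.

As the law of $S$ varies, the functions $(x,y)\mapsto H_S(x)-H_S(y)$ form a convex subset of $C(\mathcal K)$. Suppose that this subset misses the open convex set of functions that exceed $\ell/m$ everywhere. The Hahn–Banach theorem separates the two sets by a nonzero measure. That measure is nonnegative, because the second set is stable under addition of nonnegative functions. Normalizing, we obtain a probability measure $\nu$ on $\mathcal K$ with

$$\int[H_S(x)-H_S(y)]\,d\nu\le\ell/m\qquad\text{for every }S. \tag{5.5}$$

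Draw $(x_i,y_i)$, $1\le i\le m$, independently from $\nu$, and independently of $Z$ and the signs. As in Lindeberg's replacement method, put

$$V_j:=\sum_{i\le j}\epsilon_ix_i+\sum_{i>j}\epsilon_iy_i,\qquad S^{j}:=\sum_{i<j}\epsilon_ix_i+\sum_{i>j}\epsilon_iy_i .$$

Because $H_{S^j}$ is even, (5.5) for $S=S^j$ reads

$$\mathbb E\|Z+V_j\|_{(m)}-\mathbb E\|Z+V_{j-1}\|_{(m)}\le\ell/m .$$

Summing over $1\le j\le m$ and using the type inequality yields

$$\mathbb E\|Z+V_m\|_{(m)}\le\ell+\mathbb E\|Z\|+\mathbb E\|V_0\|\le2\ell+Mm^{1/p}s_m=3\ell .$$

But Jensen's inequality and Lemma 5.3 give

$$\mathbb E\|Z+V_m\|_{(m)}\ge\mathbb E\|V_m\|_{(m)}\ge4\ell .$$

This contradiction proves (5.4). □

**Proof of Theorem 2.2.** Condition on $\widehat\xi$ and let $\theta:=\xi-\widehat\xi$, so that $X-\widehat\xi=\theta+Z$. Consider the event that $\|Z\|\le\ell+\sqrt{2t}$ and

$$|F_m(\theta+Z)-\mathbb EF_m(\theta+Z)|<\ell/(2m)\qquad\text{for all }m\in\mathcal M .$$

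By (5.1), its complement has probability at most

$$e^{-t}+2\sum_{m\in\mathcal M}\exp\Big(-\frac{k}{8m^{1+2/q}}\Big)\le e^{-t}+2\sum_{i\ge0}e^{-2^it}\le4e^{-t}=\alpha .$$

We work on this event. By (2.2), the inequality $F_m(\theta+Z)\le c_m$ implies $\|\theta\|<r_m$, and it holds whenever $\|\theta\|\le s_m$. The first fact and the triangle inequality give $\|\theta\|\le\widehat r$.

For the upper bound let

$$v:=\max\big\{(M\lambda)^{p/q},\ (8t/k)^{1/(q+2)}\big\},$$

so that $w/2\le v\le Cw$. If $v>1$, then, since $\ell\ge1$,

$$\widehat r\le\|\theta\|+2\ell+2\sqrt{2t}\le\|\theta\|+C\ell w .$$

If $v\le1$, let $m$ be the largest power of two not exceeding $v^{-q}$. Then $m\in\mathcal M$ and $\|\theta\|\le s_m$. Consequently

$$\widehat r\le r_m\le12\sqrt2\,MK_m\ell v .$$

The numbers $K_m$ are bounded if $p>1$ or $q=2$. Otherwise $K_m\le4+2q\log_2(1/v)$. □

### 5.3 Proofs for Section 3

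We keep $\sigma=1$ but no longer normalize $b$. For a prior $\pi$, let $P_\pi$ be the marginal law of $X$, and let $\mathrm{TV}$ denote total variation distance. The first two lemmas are versions of standard arguments.

**LEMMA 5.4** *If priors $\pi_0,\pi_1$ satisfy*

$$\pi_0\{\|\xi\|>\lambda\ell\}+\pi_1\{\|\xi\|<\rho\ell\}+\mathrm{TV}(P_{\pi_0},P_{\pi_1})<1/2,$$

*then $\omega(\lambda)\ge\rho-\lambda$.*

**Proof.** Suppose that an honest set attains some $u<\rho-\lambda$ in the definition of $\omega(\lambda)$. The event $\sup_{\gamma\in\widehat C}\|\gamma\|<\rho\ell$ has probability at least $1-\alpha-\pi_0\{\|\xi\|>\lambda\ell\}$ under $P_{\pi_0}$. By honesty, it has probability at most $\alpha+\pi_1\{\|\xi\|<\rho\ell\}$ under $P_{\pi_1}$. Since $\alpha\le1/4$, this contradicts the hypothesis. □

For a finitely supported law $\nu$ on a Euclidean space, let $T_l(\nu):=\int\eta^{\otimes l}d\nu(\eta)$, and write $|T_l(\nu)|$ for its Hilbert–Schmidt norm. Let $\pi(\nu,a,B)$ be the law of $B$ independent blocks, each of which equals $0$ with probability $1/2$ and otherwise equals $a\eta$ with $\eta\sim\nu$.

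**LEMMA 5.5** *Let $\nu_0,\nu_1$ have the same moments up to order $D$, and let $|T_l(\nu_i)|^2\le2\,l!\,H^l$ for all $l$ and $i=0,1$. If $a^2H\le1/2$, then the priors $\pi_i:=\pi(\nu_i,a,B)$ satisfy*

$$\mathrm{TV}(P_{\pi_0},P_{\pi_1})^2\le4B(a^2H)^{D+1}.$$

**Proof.** One observed block has density $(1+\Lambda_i)/2$ with respect to the standard Gaussian law, where $\Lambda_i(x):=\int e^{a\langle\eta,x\rangle-a^2|\eta|^2/2}d\nu_i(\eta)$. Under that law,

$$\mathbb E\Lambda_i\Lambda_j=\iint e^{a^2\langle\eta,\eta'\rangle}d\nu_i(\eta)\,d\nu_j(\eta').$$

Both densities are at least $1/2$. Hence the $\chi^2$ divergence for one block is at most

$$\tfrac12\mathbb E(\Lambda_1-\Lambda_0)^2=\tfrac12\sum_{l>D}\frac{a^{2l}}{l!}|T_l(\nu_1)-T_l(\nu_0)|^2\le8(a^2H)^{D+1}.$$

This also bounds the Kullback–Leibler divergence, which adds over blocks. Pinsker's inequality finishes the proof. □

We now construct the norms for Theorem 3.1. Index the coordinates of $\mathbf R^{4^d}$ by the leaves of a tree of depth $d$ in which every inner node has four children $(i,j)\in\{0,1\}^2$. Let $N_0$ be the absolute value. If $x$ consists of the four subvectors $x_{ij}$ below the root, put

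$$N_d(x):=\Big(\sum_i\Big[\sum_jN_{d-1}(x_{ij})^p\Big]^{q/p}\Big)^{1/q}.$$

On $B$ blocks of $4^d$ coordinates each, define

$$\|(x_1,\ldots,x_B)\|:=\Big(\sum_{j=1}^BN_d(x_j)^2\Big)^{1/2}. \tag{5.6}$$

**LEMMA 5.6** *The norm (5.6) belongs to $\mathcal N(p,q,\sqrt q)$. With $m:=2^d$,*

$$(2/\pi)^{1/2}\le\frac{\ell}{B^{1/2}m^{1/p+1/q}}\le\sqrt q\qquad\text{and}\qquad k\ge B/2 .$$

**Proof.** In this proof, powers and absolute values inside the norm act coordinatewise. The norm is an iterated sum with exponents in $[p,q]$. Repeated use of Minkowski's inequality gives

$$\Big\|\Big(\sum_i|x_i|^p\Big)^{1/p}\Big\|\le\Big(\sum_i\|x_i\|^p\Big)^{1/p},\qquad\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum_i|x_i|^q\Big)^{1/q}\Big\|, \tag{5.7}$$

and likewise with expectations in place of sums. Let $V:=\sum_i\epsilon_ix_i$ and $Q:=(\sum_ix_i^2)^{1/2}$. By Jensen's inequality, (5.7), and the scalar case of (5.2),

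$$2^{-1/2}\|Q\|\le\big\|\mathbb E|V|\big\|\le(\mathbb E\|V\|^2)^{1/2}\le\big\|(\mathbb E|V|^q)^{1/q}\big\|\le\sqrt q\,\|Q\| .$$

Coordinatewise, $(\sum_i|x_i|^q)^{1/q}\le Q\le(\sum_i|x_i|^p)^{1/p}$. Together with (5.7) this proves (2.1). The argument also covers Examples 1 and 2.

The same chain with $Z$ in place of $V$ bounds $\ell$, since each coordinate of $Z$ has mean absolute value $(2/\pi)^{1/2}$ and the vector of ones has norm $B^{1/2}m^{1/p+1/q}$. Induction on $d$ gives $b\le m^{1/p-1/2}$. Hence $k\ge(2/\pi)Bm^{1+2/q}\ge B/2$. □

For a pattern $\beta\in\{0,1\}^d$, select a random subtree as follows. The root is selected. Each selected node at depth $h-1$ selects two of its children, independently of all other nodes. If $\beta_h=1$, it takes a row $\{(i,0),(i,1)\}$ with $i$ uniform. If $\beta_h=0$, it takes a column $\{(0,j),(1,j)\}$ with $j$ uniform.

Let $A$ be the resulting set of $m=2^d$ leaves. Let $\mu_\beta$ be the law of the vector $\eta$ that has independent random signs on $A$ and vanishes elsewhere. A row multiplies the norm by $2^{1/p}$, and a column multiplies it by $2^{1/q}$. Therefore

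$$N_d(\eta)=2^{j/p+(d-j)/q}\qquad\text{if }\textstyle\sum_h\beta_h=j. \tag{5.8}$$

Let $\bar\mu_j$ be the average of $\mu_\beta$ over the patterns with $\sum_h\beta_h=j$. The norm (5.8) is exponential in $j$. The next lemma shows that low moments are only polynomial in $j$.

**LEMMA 5.7** *(a) For $D\le d$, every moment of $\bar\mu_j$ of order at most $D$ is a polynomial in $j$ of degree at most $D$.*

*(b) Every mixture $\nu$ of the laws $\mu_\beta$ satisfies $|T_l(\nu)|^2\le2\,l!\,d^{l/2}$ for all $l$.*

**Proof.** (a) Consider a nonconstant monomial of degree at most $D$, and let $I$ be the set of leaves that it involves. Its expectation under $\mu_\beta$ is zero if some exponent is odd. Otherwise it equals $\mathbb P\{I\subset A\}$. This probability is a product, over the ancestors of $I$, of the probabilities that each ancestor selects the required children.

If only one child is required, the factor is $1/2$, whatever $\beta$ may be. Fewer than $D$ ancestors require more than one child. Thus the moment depends on fewer than $D$ coordinates of $\beta$, and it is a multilinear polynomial in those coordinates.

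Now use the symmetrization of Minsky and Papert (1969). The average of a product of $i$ distinct coordinates over the patterns of weight $j$ is $\binom ji/\binom di$, a polynomial in $j$ of degree $i$.

(b) Let $\eta,\eta'$ be independent draws from the same law $\mu_\beta$, with supports $A,A'$. A node selected in both trees has two common selected children or none, each with probability $1/2$. So $\#(A\cap A')$ is the size of generation $d$ in a critical Galton–Watson process with generating function $(1+z^2)/2$. For $u:=d^{-1/2}$,

$$\sum_l\frac{u^l}{l!}|T_l(\mu_\beta)|^2=\mathbb Ee^{u\langle\eta,\eta'\rangle}=\mathbb E(\cosh u)^{\#(A\cap A')}=1+y_d,$$

where $y_0=\cosh u-1$ and $y_{i+1}=y_i+y_i^2/2$. We have $y_0\le0.55/d\le2/(d+2)$ and $1/y_{i+1}\ge1/y_i-1/2$. Hence $y_d\le1$. This proves the bound for $\mu_\beta$, and the triangle inequality extends it to mixtures. □

**Proof of Theorem 3.1.** We first prove (3.2), using the Schatten $q$-norm on $N\times N$ matrices with $N:=\lceil\kappa^{q/(q+2)}\rceil$. By Ball, Carlen and Lieb (1994), this norm satisfies the left inequality of (4.1) with constant 1. It satisfies the right inequality with $p=2$ and constant $\sqrt{q-1}$. Iterating these inequalities and using (5.2) shows that it belongs to $\mathcal N(2,q,\sqrt q)\subset\mathcal N(p,q,M)$.

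Here $b=1$. Comparison with the Frobenius and operator norms gives

$$N^{1/2+1/q}\le\ell\le3N^{1/2+1/q},$$

so $k\ge\kappa$. Let $\pi_0$ be the point mass at $0$. Let $\pi_1$ be the law of $a\,uv^\top$, where $u,v$ are independent uniform sign vectors and $a^4N^2=1/2$. With $u',v'$ independent copies, the usual second moment calculation gives

$$1+\chi^2(P_{\pi_1},P_{\pi_0})=\mathbb Ee^{a^2\langle u,u'\rangle\langle v,v'\rangle}\le\mathbb Ee^{a^4N\langle u,u'\rangle^2/2}\le(1-a^4N^2)^{-1/2}=\sqrt2 .$$

Thus $\mathrm{TV}\le\frac12(\chi^2)^{1/2}<1/2$. Since $\|a\,uv^\top\|=2^{-1/4}N^{1/2}$, Lemma 5.4 gives

$$\omega(0)\ge N^{-1/q}/4\ge\kappa^{-1/(q+2)}/6 .$$

In view of (3.1), (3.2) and the monotonicity of $\omega$, it remains to show that

$$\liminf_{\kappa\to\infty}\frac{\log\Omega_{p,q,M}(\kappa^{-s},\kappa)}{\log\kappa}\ge-\frac{sp}q . \tag{5.9}$$

Suppose first that $p<q$. Fix $\delta>0$, and let

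$$D:=\lceil1/\delta\rceil,\qquad a:=\kappa^{-\delta},\qquad B:=\lceil2\kappa\rceil,\qquad d:=\lceil sp\log_2\kappa\rceil,\qquad m:=2^d .$$

Take $\kappa$ so large that $d>D$. By Lemma 5.6, the norm (5.6) lies in $\mathcal N(p,q,M)$ and has $k\ge\kappa$.

Lagrange's formula expresses the value at $d$ of any polynomial $g$ of degree at most $D$ as $g(d)=\sum_{j=0}^De_jg(j)$, where

$$\sum_je_j=1,\qquad\sum_j|e_j|\le\sum_j\frac{d^D}{j!\,(D-j)!}\le2d^D .$$

Let $W:=\sum_je_j^+=1+\sum_je_j^-$, and define the probability measures

$$\nu_0:=W^{-1}\sum_{j\le D}e_j^+\bar\mu_j,\qquad\nu_1:=W^{-1}\Big(\bar\mu_d+\sum_{j\le D}e_j^-\bar\mu_j\Big).$$

By Lemma 5.7 they have equal moments up to order $D$, and Lemma 5.5 applies with $H=\sqrt d$ for large $\kappa$. For $\pi_i:=\pi(\nu_i,a,B)$ we obtain

$$\mathrm{TV}(P_{\pi_0},P_{\pi_1})^2\le4B\kappa^{-2}d^{(D+1)/2}\to0 .$$

Under $\pi_0$, formula (5.8) gives $\|\xi\|\le aB^{1/2}2^Dm^{1/q}$. By Lemma 5.6,

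$$\|\xi\|/\ell\le\lambda_0:=2^{D+1}a\,m^{-1/p},$$

and $\lambda_0\le\kappa^{-s}$ for large $\kappa$.

Under $\pi_1$, each block comes from the component $\bar\mu_d$ with probability $1/(2W)\ge1/(4d^D)$. With probability tending to one, at least $B/(8d^D)$ blocks do so. Each of them has norm $am^{1/p}$, and then

$$\|\xi\|/\ell\ge\rho:=a\,(8qd^D)^{-1/2}m^{-1/q}.$$

Since $p<q$, we have $\lambda_0=o(\rho)$. Lemma 5.4 yields

$$\omega(\kappa^{-s})\ge\omega(\lambda_0)\ge\rho-\lambda_0=\kappa^{-sp/q-\delta+o(1)} .$$

Letting $\delta\downarrow0$ proves (5.9).

If $p=q=2$, use the Euclidean norm with $n=\lceil\kappa\rceil$, and put $\lambda:=\kappa^{-s}$. Draw $\xi$ from the centered Gaussian prior with covariance $\lambda^2I/4$, so that $|\xi|\le\lambda\ell$ with probability tending to one. Let $\xi'$ be a conditionally independent draw from the posterior given $X$.

An honest set contains $\xi'$ with probability at least $1-\alpha$. If it attains $u$ in the definition of $\omega(\lambda)$, then $|\xi-\xi'|\le u\ell$ with probability at least $1-2\alpha-o(1)$. But $\xi-\xi'$ has independent centered Gaussian coordinates with variance $2\lambda^2/(4+\lambda^2)\ge2\lambda^2/5$. Hence $\omega(\lambda)\ge\lambda/2$ for large $\kappa$, which gives (5.9). □

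**Proof of Theorem 3.2.** The norms (3.4) inherit type and cotype from $E$. The upper bounds in (a) and (b) therefore follow from (3.1).

Suppose that $E$ has no finite cotype. Take $B=1$ and the map $U$ of Theorem 5.2(a) with $\delta=0.1$. As $n\to\infty$ we have $k\to\infty$ and $\ell\le(1.1+o(1))\sqrt{2\log n}$. Let $\pi_0$ be the point mass at $0$, and let $\pi_1$ place the value $\sqrt{\log(n/2)}$ in one uniformly chosen coordinate. Then $\chi^2(P_{\pi_1},P_{\pi_0})\le1/2$. Lemma 5.4 gives $\omega(0)\ge1/2$ for large $n$. This completes (a).

Now suppose that (3.5) holds although $E$ is not isomorphic to a Hilbert space. Put $K:=6(C+2)$ and fix an integer $D>\max(3,1/c)$.

For $x_1,\ldots,x_m\in E$ and an independent uniform index $I$, the random vectors $\sum_i\epsilon_ix_i$ and $\sqrt m\,\epsilon_1x_I$ are symmetric and have the same covariance. By Theorem 5.2(b), the $x_i$ can be chosen so that the mean square norm of one of these vectors exceeds that of the other by a factor $K^2$. Identify the span of the $x_i$ with some $\mathbf R^h$. After scaling, we have finitely supported laws $\mu_0,\mu_1$ on $\mathbf R^h$ with equal moments up to order 3 and

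$$\int\|x\|_E^2\,d\mu_0=1,\qquad\int\|x\|_E^2\,d\mu_1\ge K^2 .$$

We match the higher moments by adding rare, distant atoms. For multi-indices $J$ with $|J|\le D$, let $\Delta_J:=\int x^Jd(\mu_1-\mu_0)$. A polynomial of degree at most $D$ is determined by its values on the grid $\{0,\ldots,D\}^h$. Hence every moment array is represented by a signed measure on this grid, and the measure can be chosen linearly in the array.

Represent the array $(R^{-|J|}\Delta_J)$ in this way and dilate the measure by the factor $R$. The result $\zeta$ has moments $\Delta_J$. Since $\Delta_J=0$ for $|J|\le3$, the total variation of $\zeta$ is $O(R^{-4})$, and $\int\|x\|_E^2\,d|\zeta|=O(R^{-2})$. Fix $R$ so large that both quantities are at most one.

The measures $\mu_0+\zeta^+$ and $\mu_1+\zeta^-$ have the same total mass, which lies in $[1,2]$. Their normalizations $\nu_0,\nu_1$ have equal moments up to order $D$, and

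$$\int\|x\|_E^2\,d\nu_0\le2,\qquad\int\|x\|_E^2\,d\nu_1\ge K^2/2 .$$

Consider the norm (3.4) on $B$ blocks $\mathbf R^h$, with $U_j$ selecting block $j$. Then $\ell$ does not depend on $B$, and $k\ge B$. Let $a:=B^{-1/D}$, $\pi_i:=\pi(\nu_i,a,B)$, and $B\to\infty$.

Since the $\nu_i$ have fixed bounded support, Lemma 5.5 gives $\mathrm{TV}(P_{\pi_0},P_{\pi_1})\to0$. By the law of large numbers, with probability tending to one, $\|\xi\|\le2a$ under $\pi_0$ and $\|\xi\|\ge Ka/3$ under $\pi_1$. For $\lambda:=2a/\ell$, Lemma 5.4 yields

$$\omega(\lambda)\ge(K/6-1)\lambda=(C+1)\lambda .$$

By (3.5) this forces $\lambda\le CB^{-c}$. That is false for large $B$, because $1/D<c$. □

### 5.4 Proof for Section 4

**Proof of Theorem 4.1.** The function $F_m$ is a minimum of functions of the form $(\text{const}+\tau_m^2|x-y|^2)^{1/2}$, so it is $\tau_m$-Lipschitz. Since $G_m$ is even,

$$\mathbb EG_m(\theta+Z)=\tfrac12\,\mathbb E\big[G_m(Z+\theta)+G_m(Z-\theta)\big].$$

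By (5.2), $g_m\le\mathbb E\|Z\|^q/\ell^q\le q^{q/2}$. The mean value theorem then shows that $h_m$ and $m(h_m^2-g_m)$ are bounded in terms of $p$ and $q$. Hence $A_m$ is bounded as claimed.

Let $\|\theta\|\le s_m$. Let $y$ be the minimizer defining $G_m(z)$, and put $u:=\|y\|/\ell$. Use $y\pm\theta$ as trial points for $G_m(z\pm\theta)$. The right inequality in (4.1) gives

$$\tfrac12\big[G_m(z+\theta)+G_m(z-\theta)\big]\le G_m(z)-u^q+(u^p+1/m)^{q/p}\le\big(G_m(z)^{p/q}+1/m\big)^{q/p}.$$

The last step holds because $(u^p+1/m)^{q/p}-u^q$ is nondecreasing in $u$ and $u^q\le G_m(z)$. Minkowski's inequality now yields $\mathbb EG_m(\theta+Z)\le h_m^2$. Thus $\mathbb EF_m(\theta+Z)\le\ell h_m$, which is the first half of (2.2).

Let $\|\theta\|\ge r_m$. Write the minimizers for $z\pm\theta$ as $y\pm v$. The left inequality in (4.1) and the parallelogram law give

$$\tfrac12\big[G_m(z+\theta)+G_m(z-\theta)\big]\ge G_m(z)+\Big(\frac{\|v\|}{M\ell}\Big)^q+\frac{\tau_m^2|\theta-v|^2}{\ell^2}.$$

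At least one of $\|v\|$ and $|\theta-v|$ is at least $r_m/2$. Since $A_m\ge2M$ and $\tau_m^2m^{-2/q}=1/m$, it follows that

$$\mathbb EG_m(\theta+Z)\ge g_m+\frac{A_m^2}{4M^2m}\ge(h_m+2/m)^2 .$$

The variance bound in (5.1) gives $\mathbb EF_m(\theta+Z)\ge\ell h_m+2\ell/m-\tau_m$. For $m\in\mathcal M$ we have $\tau_m\le\ell/m$, and the second half of (2.2) follows.

The proof of Theorem 2.2 used only the separating property and the size of $r_m$. It therefore applies with $A_m$ in place of $12MK_m$. □

## References

Abdalla, P., G. Paouris and R. Vershynin (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Ball, K., E.A. Carlen and E.H. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**, 463–482.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.

Beran, R. and L. Dümbgen (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

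Bourgain, J. and V.D. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbf R^n$. *Invent. Math.* **88**, 319–340.

Cai, T.T. and M.G. Low (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.

Canonne, C.L., A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *Proc. 35th Conference on Learning Theory.*

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Statist.* **7**, 2875–2923.

Genovese, C. and L. Wasserman (2008). Adaptive confidence bands. *Ann. Statist.* **36**, 875–905.

Hoffmann, M. and R. Nickl (2011). On adaptive inference and confidence bands. *Ann. Statist.* **39**, 2383–2409.

Ingster, Yu.I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* **45**, 310–323.

Kania, L., T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

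Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* **44**, 583–595.

Latała, R. and K. Oleszkiewicz (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* **109**, 101–104.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Rel. Fields* **113**, 221–253.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–1008.

Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

Maurey, B. and G. Pisier (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58**, 45–90.

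Minsky, M. and S. Papert (1969). *Perceptrons.* MIT Press, Cambridge.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20**, 326–350.

Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.* **115**, 375–392.

Qiu, Y. (2012). On the UMD constants for a class of iterated $L_p(L_q)$ spaces. *J. Funct. Anal.* **263**, 2409–2429.

Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$. *Studia Math.* **50**, 163–182.
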